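# Minimax Optimal Players for the Anytime 3-Expert Prediction Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice, with gains in $[0,1]$, when the learner does not know the horizon and must control its regret at every time $t$. For two experts the best guarantee of the form $c\sqrt t$ is known to have $c=\gamma/2$, where $\gamma\approx1.3069$ is the root of an explicit function. We prove that for three experts it has $c=2\gamma/3\approx0.8713$. An explicit learner meets this bound at all times with no additive term, and no learner improves the constant, even asymptotically. We also show that the ratio $4/3$ between the two games is not particular to square-root bounds. If a function $\varphi(t)$ is an attainable regret bound for two experts, then $\frac43\varphi+1$ is attainable for three. Conversely, if $\frac43\varphi$ is attainable for three experts, then $\varphi$ is attainable for two.

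## 1 Introduction

In prediction with expert advice, a learner repeatedly distributes its trust among $K$ experts whose gains are set by an adversary. Its regret is the amount by which it trails the best expert. Most exact analyses of this game fix the number of rounds, or draw it from a known distribution. In the *anytime* game the adversary may stop whenever it likes, so a single learner must be good at all horizons.

**Open Problems and our Main Results.** Harvey, Liaw, Perkins and Randhawa [11] proved that the optimal anytime regret with two experts is $\frac\gamma2\sqrt t$. Here $\gamma$ is the positive root of

$$m(z)=e^{z^2/2}-z\int_0^z e^{r^2/2}\,dr. \tag{1}$$

To our knowledge, the optimal constant has remained open for every fixed $K\ge3$. For $K=3$ it is at least $\gamma/2\approx0.653$, and exponential weights with a decreasing learning rate achieves $\sqrt{\ln3}\approx1.048$ [7].

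We show that the constant for $K=3$ is $2\gamma/3$, and we construct an optimal learner (Theorems 2 and 3). We also describe all the regret bounds attainable with three experts, up to an additive term of at most $1$: they are $4/3$ times those attainable with two (Theorem 1). This description needs no monotonicity, concavity or growth assumption on the bound.

**Related Works and Challenges.** Cover [8] solved the two-expert game with a fixed horizon $T$. Gravin, Peres and Sivan [10] solved the three-expert game with a geometric horizon. Our starting point is the work of Abbasi-Yadkori, Bartlett and Gabillon [1], who found the three-expert value $\sqrt{8T/(9\pi)}$ up to $O(\log^2T)$. The error was reduced to $O(\log T)$ in [12]. The fixed-horizon constant is now known for four and five experts [2, 4], while for six or more no fixed rank strategy is globally optimal [5]. Unknown horizons were studied in [13]. As $K\to\infty$, the anytime and fixed-horizon regrets agree to leading order, by a result of Cai et al. (see [5, Remark 2.12]).

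The analysis in [1] involves two adversaries. COMB opposes the middle expert to the other two, and TWIN-COMB opposes the leader to the other two. They have equal fixed-horizon values, and their near optimality comes from an exchangeability property that swaps two consecutive moves. A related optimality result for fixed-budget search is due to Castañón [6].

Three difficulties arise in the anytime game. First, two moves cannot simply be swapped when the adversary may stop between them, and indeed COMB and TWIN-COMB are no longer equivalent. Second, the adversary has moves that are not fair coin flips, and their effect must be controlled over an unbounded time. Third, an exact bound leaves no room for discretization error.

**Notation:** $\Delta_K$ is the probability simplex, $e_1,\dots,e_K$ is the standard basis, and $\mathbf 1$ is the all-ones vector. We write $v_i=e_i-\mathbf 1/K$ and $\mu(x)=\max_ix_i$. An index $\ell$ is a *leader* of $x$ if $x_\ell=\mu(x)$.

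## 2 The Game

In round $t=1,2,\dots$ the learner picks $p_t\in\Delta_K$ as a function of the earlier gains, and the adversary picks $g_t\in[0,1]^K$. With $s_t=g_1+\dots+g_t$ and $s_0=0$, the regret is

$$R_t=\mu(s_t)-\sum_{k=1}^t\langle p_k,g_k\rangle .$$

Thus, as in [11], the learner is credited with the expected gain of an expert drawn from $p_t$.

A *regret bound* is a function $\varphi:\{0,1,2,\dots\}\to[0,\infty]$ with $\varphi(0)=0$. It is *attainable* if some learner has $R_t\le\varphi(t)$ for every $t$ and every gain sequence. It is *attainable up to $T$* if this is required only for $t\le T$. A fixed horizon corresponds to a bound that is finite at a single positive time.

A learner is a point in a product of simplices, one for each history, and each constraint $R_t\le\varphi(t)$ is closed. By compactness, $\varphi$ is attainable if and only if it is attainable up to every $T$ with $\varphi(T)<\infty$.

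### 2.1 Summary of our Approach

Section 3 turns any potential that withstands five elementary moves into a learner. Section 4 shows that a form of TWIN-COMB reduces the game to stopping a reflected random walk. This gives all our lower bounds.

Section 5 gives two upper bounds. For general $\varphi$, we prove that TWIN-COMB is the best fair-coin move under every stopping cost (Section 5.1). An exact identity then removes the two remaining moves at a one-time cost of $1/3$ (Section 5.2).

For the square-root bound we avoid additive terms altogether. We place the two-expert solution on the three segments joining the center of $\Delta_3$ to its vertices, and extend it to a regularizer on all of $\Delta_3$ (Section 5.3). The resulting potential withstands very small moves. We simulate each full move by small ones, and convexity in time shows that this costs nothing (Section 5.4).

## 3 From Potentials to Learners

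In this section and the next, $K\in\{2,3\}$. Call $f:\mathbb R^K\to\mathbb R$ a *potential* if it is convex, nondecreasing in each coordinate, and satisfies $f(x+c\mathbf 1)=f(x)+c$. Define

$$P_if(x)=\frac{f(x+v_i)+f(x-v_i)}2,\qquad P_\pm f(x)=\frac1K\sum_{i=1}^Kf(x\pm v_i).$$

For a potential, $P_i$ can equally be computed with $e_i$ in place of $v_i$. When $K=3$, these five operators represent the nontrivial atomic balanced distributions of [1, 10]. The move $P_i$ rewards either expert $i$ or the other two, according to a fair coin. The move $P_+$ rewards one random expert, and $P_-$ rewards a random pair. When $K=2$, all the operators agree on potentials.

The following learner uses finite differences, as do those of [1, 11].

> In round $t$, with $x=s_{t-1}$, compute
> $$a_i=\max\{0,\;U_t(x+e_i)-U_{t-1}(x)\},\qquad b_i=U_{t-1}(x)-U_t(x-e_i).$$
> Play a point $p_t$ of the segment $[a,b]$ whose coordinates sum to one.

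*Figure 1: The learner associated with potentials $U_0,U_1,\dots$*

**Lemma 1.** *Let $(U_t)$ be a finite or infinite sequence of potentials with $PU_t\le U_{t-1}$ for every $P\in\{P_1,\dots,P_K,P_+,P_-\}$. Then the learner of Figure 1 is well defined. If $U_t\ge\mu-\varphi(t)$, it has $R_t\le\varphi(t)+U_0(0)$.*

*Proof.* Convexity gives $U_t\le P_iU_t\le U_{t-1}$, so $b_i\ge0$. The hypothesis on $P_i$ then gives $a_i\le b_i$, and the hypothesis on $P_-$ gives $\sum_ib_i\ge1$.

We claim that $\sum_ia_i\le1$. If all $a_i$ are positive, this is the hypothesis on $P_+$. Otherwise at most two are positive. If $a_j>0$ and $i\ne j$, the inequality $U_t(x+e_j)\le U_t(x-e_i)+1$ gives $a_j\le1-b_i\le1-a_i$. This proves the claim, so $p_t$ exists and lies in $\Delta_K$.

Next we show that

$$U_t(x+g)-\langle p_t,g\rangle\le U_{t-1}(x)\qquad\text{for all }g\in[0,1]^K. \tag{2}$$

For $g=e_i$ this follows from $p_{t,i}\ge a_i$, and for $g=\mathbf 1-e_i$ from $p_{t,i}\le b_i$. For $g\in\{0,\mathbf 1\}$ it is the inequality $U_t\le U_{t-1}$. These are all the vertices of the cube because $K\le3$, so convexity gives (2). Summing over rounds yields $U_t(s_t)-\sum_{k\le t}\langle p_k,g_k\rangle\le U_0(0)$. □

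## 4 Reformulation as a Stopping Problem

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs. The *reflected walk* is defined by $D_0=0$ and $D_t=|D_{t-1}+\varepsilon_t|$.

We use TWIN-COMB with a particular rule at a full tie. When all experts are tied, the adversary $\pi$ gives gain one to a single, uniformly chosen expert. Otherwise it flips a fair coin and gives gain one either to the leader or to all the other experts.

**Lemma 2.** *Suppose that $\pi$ starts playing at a time $t_0$ at which all experts are tied. Then the lead $D_t$ of the best expert over the others is a reflected walk started at time $t_0$. For every learner and every bounded stopping time $\tau\ge t_0$,*

$$\mathrm E R_\tau=R_{t_0}+\tfrac{K-1}K\,\mathrm ED_\tau .$$

*Proof.* The $K-1$ lowest experts stay tied. The lead moves from $0$ to $1$, and otherwise by a fair step. Hence $\mu(s_t)$ exceeds the average coordinate of $s_t$ by $\frac{K-1}KD_t$. In each round all experts have the same conditional mean gain, so this average minus the learner's total gain is a martingale. □

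For $T$ with $\varphi(T)<\infty$, let

$$Y_T(\varphi)=\max_{\tau\le T}\mathrm E\left[\tfrac12D_\tau-\varphi(\tau)\right].$$

By backward induction $Y_T(\varphi)=y_0(0)$, where for $d\in\mathbb R$

$$y_T(d)=\tfrac{|d|}2-\varphi(T),\qquad y_t(d)=\max\left\{\tfrac{|d|}2-\varphi(t),\;\tfrac{y_{t+1}(d-1)+y_{t+1}(d+1)}2\right\}.$$

The maximum is the same whether $\tau$ observes the signs or only the walk $D$.

**Lemma 3.** *(a) If $\frac{2(K-1)}K\varphi$ is attainable up to $T$ with $K$ experts, then $Y_T(\varphi)\le0$. (b) If $Y_T(\varphi)\le0$, then $\varphi$ is attainable up to $T$ with two experts.*

*Proof.* Part (a) follows from Lemma 2 with $t_0=0$. For (b), each $y_t$ is convex and $\frac12$-Lipschitz. Therefore $U_t(x)=\frac12(x_1+x_2)+y_t(x_1-x_2)$ defines potentials that satisfy the hypotheses of Lemma 1, with $U_0(0)\le0$. □

## 5 The Case of $K=3$

### 5.1 The Exchangeability Property under Stopping

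Stopping separates COMB from TWIN-COMB. Start from cumulative gains $(1,0,0)$, play one round, and then offer the adversary two more rounds at a price of $1/2$. TWIN-COMB reaches $(1,1,1)$ or $(2,0,0)$, where two more of its coin flips add expected regret $3/4$ and $0$. COMB reaches $(1,1,0)$ or $(2,0,1)$, where they add $1/2$ and $1/4$. The averages agree, but the offer is worth $1/8$ to TWIN-COMB and nothing to COMB.

Say that a permutation-invariant potential $f$ *favors the leader* if $P_\ell f(x)\ge P_jf(x)$ for every $x\in\mathbb Z^3$, every leader $\ell$ of $x$, and every $j\in\{1,2,3\}$.

**Lemma 4.** *The potential $\mu$ favors the leader. If $f$ favors the leader, then so do $\max_{1\le i\le3}P_if$ and $\max\{f,\mu-c\}$, for every $c\in(-\infty,\infty]$.*

*Proof.* All these functions are permutation-invariant potentials. If $x_j=x_\ell$, the required inequality is an equality by symmetry. So assume $x_j\le x_\ell-1$. Then $\ell$ is a leader at both points $x\pm e_j$, and

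$$\mu(x\pm e_j)=\mu(x),\qquad \mu(x\pm e_\ell)\ge\mu(x)\pm1. \tag{3}$$

This proves the statement for $\mu$.

For $F=\max_iP_if$ we have $F=P_\ell f$ at $x\pm e_j$. Exchanging the two moves gives

$$P_jF(x)=P_jP_\ell f(x)=P_\ell P_jf(x)\le P_\ell F(x).$$

For $F=\max\{f,\mu-c\}$, put $\theta=\mu(x)-c$. Since $f(x-e_j)\le f(x+e_j)$, there are three cases.

**Case 1. $\theta\le f(x-e_j)$:** Then $P_jF(x)=P_jf(x)\le P_\ell f(x)\le P_\ell F(x)$.

**Case 2. $\theta\ge f(x+e_j)$:** Then $P_jF(x)=\theta\le P_\ell F(x)$ by (3).

**Case 3. $f(x-e_j)<\theta<f(x+e_j)$:** By (3) and the inequality $\mathbf 1-e_\ell\ge e_j$,

$$2P_\ell F(x)\ge\theta+1+f(x-e_\ell)=\theta+f(x+\mathbf 1-e_\ell)\ge\theta+f(x+e_j)=2P_jF(x).\qquad\square$$

Fix $T$ with $\varphi(T)<\infty$. The adversary restricted to fair-coin moves, with stopping cost $\frac43\varphi$, has value functions

$$F_T=\mu-\tfrac43\varphi(T),\qquad F_t=\max\left\{\mu-\tfrac43\varphi(t),\;\max_{1\le i\le3}P_iF_{t+1}\right\}. \tag{4}$$

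These are potentials on $\mathbb R^3$.

**Lemma 5.** $F_0(0)\le\frac43Y_T(\varphi)+\frac23$.

*Proof.* By Lemma 4, every $F_t$ favors the leader. Hence $F_0(0)=\max_{\tau\le T}\mathrm E[\mu(X_\tau)-\frac43\varphi(\tau)]$, where $X_0=0$ and $X_t$ is obtained by adding $\varepsilon_t$ to a largest coordinate of $X_{t-1}$.

Let $S_t=\varepsilon_1+\dots+\varepsilon_t$ and $I_t=\min_{0\le k\le t}S_k$. Let $x^{(n)}$ be the nonincreasing integer triple with sum $n$ whose entries differ by at most one. Subtracting one from its first entry gives a permutation of $x^{(n-1)}$. By induction, $X_t$ is therefore a permutation of $x^{(I_t)}+(S_t-I_t)e_1$. It follows that

$$\mu(X_t)=S_t-I_t+\lceil I_t/3\rceil\le\tfrac13S_t+\tfrac23(S_t-I_t)+\tfrac23 .$$

Since $S_t-I_t=\max\{S_{t-1}-I_{t-1}+\varepsilon_t,0\}$, induction also gives $S_t-I_t\le D_t$. The lemma follows because $\mathrm ES_\tau=0$. □

### 5.2 Removing the Three-Way Moves, and General Regret Bounds

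Recursion (4) ignores $P_+$ and $P_-$. We show that after one smoothing step, each of them is exactly a mixture of fair-coin moves. Define

$$Qf(x)=\tfrac13f(x)+\tfrac19\sum_{i=1}^3\big(f(x+v_i)+f(x-v_i)\big).$$

**Lemma 6.** *If $f$ is a potential, then so is $Qf$, and $f\le Qf\le f+\frac13$. If $P_if\le F$ for $i=1,2,3$, then $PQf\le QF$ for all $P\in\{P_1,P_2,P_3,P_+,P_-\}$.*

*Proof.* We have $Q=\frac13+\frac29\sum_iP_i$. Each $P_if$ is a potential, and $f\le P_if\le f+\frac12$ by convexity and monotonicity. This gives the first statement. The second is immediate for $P_1,P_2,P_3$, since they commute with $Q$.

Let $z_i$ be the shift operator $z_if(x)=f(x+v_i)$. These operators commute, and $z_1z_2z_3=1$. Put

$$\sigma=\sum_iz_i,\qquad\bar\sigma=\sum_iz_i^{-1},\qquad\alpha=\sum_iz_i^2,\qquad\rho=\sum_{i\ne j}z_iz_j^{-1}.$$

Then $\sigma^2=\alpha+2\bar\sigma$ and $\sigma\bar\sigma=3+\rho$. As $P_+=\sigma/3$ and $Q=(3+\sigma+\bar\sigma)/9$,

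$$27P_+Q=3+3\sigma+2\bar\sigma+\alpha+\rho .$$

Now set $Q_i=\frac1{54}\big(6+4z_i+\sum_{j\ne i}(z_j+3z_j^{-1})\big)$. These operators have nonnegative coefficients and sum to $Q$. Using $P_i=(z_i+z_i^{-1})/2$,

$$108\sum_iQ_iP_i=6(\sigma+\bar\sigma)+4(\alpha+3)+(2\bar\sigma+4\rho+6\sigma)=108P_+Q .$$

Therefore $P_+Qf=\sum_iQ_iP_if\le\sum_iQ_iF=QF$. Replacing each $z_i$ by its inverse gives the statement for $P_-$. □

**Theorem 1.** *Let $\varphi$ be any regret bound, with gains in $[0,1]$.*

1. *If $\varphi$ is attainable with two experts, then some three-expert learner has $R_t\le\frac43\varphi(t)+1$ for all $t$ and all gain sequences.*
2. *If $\frac43\varphi$ is attainable with three experts, then $\varphi$ is attainable with two.*

*Proof.* By the compactness argument of Section 2, it suffices to work up to a time $T$ with $\varphi(T)<\infty$. The second part is Lemma 3(a) with $K=3$, followed by Lemma 3(b).

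For the first part, Lemma 3(a) gives $Y_T(\varphi)\le0$. By (4) and Lemma 6, the potentials $U_t=QF_t$ satisfy the hypotheses of Lemma 1, and $U_t\ge\mu-\frac43\varphi(t)$. Lemmas 5 and 6 give $U_0(0)\le\frac23+\frac13=1$. □

Some additive term is necessary in this generality. With horizon $2$, the two-expert minimax regret is $1/2$. With three experts, rewarding a random pair and then splitting it forces regret $5/6>\frac43\cdot\frac12$. We now remove the additive term for square-root bounds.

### 5.3 An Optimal Regularizer

The function $m$ of (1) is even and satisfies

$$m(0)=1,\qquad m'(0)=0,\qquad m''(z)=-e^{z^2/2},\qquad m-zm'+m''=0. \tag{5}$$

It underlies the two-expert solution [11] and the sharp martingale inequality of Davis [9]. It decreases on $[0,\infty)$, with $m(1)\ge1-\sqrt e/2>0$ and $m(\sqrt2)<0$. Thus $1<\gamma<\sqrt2$.

Let $H$ be the Legendre transform of $-m$. Explicitly,

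$$H\left(\int_0^ze^{r^2/2}dr\right)=e^{z^2/2}.$$

Differentiation gives $H(0)=1$, $H'(0)=0$ and $H''=1/H$. In particular $1\le H(q)\le1+q^2/2$. Put $L=\int_0^\gamma e^{r^2/2}dr=e^{\gamma^2/2}/\gamma$. Since $e^{z^2/2}/z$ increases for $z\ge1$,

$$L<e/\sqrt2<2,\qquad H(L)=\gamma L<e<3. \tag{6}$$

For $p\in\Delta_3$ let $q_i=L(3p_i-1)/2$. These numbers lie in $[-L/2,L]$ and sum to zero. Our regularizer is

$$h(p)=\frac2{3L}\left(1+\sum_{i=1}^3\zeta(q_i)\right),\qquad \zeta(q)=\begin{cases}q^2/3,&q\le0,\\ H(q)-1-q^2/6,&q\ge0.\end{cases} \tag{7}$$

**Lemma 7.** *The function $h$ is positive, convex and $C^2$ on $\Delta_3$. Its maximum is $h(e_i)=2\gamma/3<1$. For every $p\in\Delta_3$ and every $w$ with $\sum_iw_i=0$,*

$$h(p)\;w^\top\nabla^2h(p)\,w\ge\|w\|_\infty^2. \tag{8}$$

*Proof.* The two branches of $\zeta$ agree to second order at $0$. Write

$$H_i=H(\max\{q_i,0\}),\qquad c_i=\zeta''(q_i)=\frac1{H_i}-\frac13,\qquad G=1+\sum_i\zeta(q_i).$$

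By (6), $c_i>0$. Hence $\zeta$ is convex and nonnegative on $[-L/2,L]$, and $h$ is convex and positive. At a vertex, $q$ is a permutation of $(L,-L/2,-L/2)$, so $G=H(L)=\gamma L$ and $h=2\gamma/3$.

The left side of (8) equals $G\sum_ic_iw_i^2$. If $\{i,j,k\}=\{1,2,3\}$, minimizing over $w_j+w_k=-w_i$ gives

$$c_1w_1^2+c_2w_2^2+c_3w_3^2\ge\frac{c_1c_2+c_1c_3+c_2c_3}{c_j+c_k}\,w_i^2 .$$

Order the coordinates so that $q_1\ge q_2\ge q_3$. Then $c_1\le c_2\le c_3=2/3$, so the coefficient on the right is smallest for $i=1$. It is therefore enough to prove

$$c_1+\frac{c_2c_3}{c_2+c_3}=\frac1{H_1}-\frac{H_2-1}{H_2+3}\;\ge\;\frac1G . \tag{9}$$

**Case 1. $q_2\le0$:** Here $H_2=1$ and $q_2^2+q_3^2\ge q_1^2/2$. Thus $G=H_1-q_1^2/6+(q_2^2+q_3^2)/3\ge H_1$, which is (9).

**Case 2. $q_2>0$:** Here $q_1\le-q_3\le L/2<1$, so $H_2\le H_1\le3/2$. With $y=H_2-1\le1/2$,

$$G=H_1+y-\frac{q_1^2+q_2^2}6+\frac{(q_1+q_2)^2}3\ge H_1+y .$$

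Consequently

$$\frac1{H_1}-\frac1G\ge\frac y{H_1(H_1+y)}\ge\frac y3\ge\frac{H_2-1}{H_2+3}.\qquad\square$$

### 5.4 Minimax Players and Regret

For real $t\ge0$, define

$$u(t,x)=\max_{p\in\Delta_3}\left\{\langle p,x\rangle-\sqrt t\,h(p)\right\}. \tag{10}$$

Each $u(t,\cdot)$ is a potential, and

$$u(0,0)=0,\qquad \mu(x)-\tfrac{2\gamma}3\sqrt t\le u(t,x)\le\mu(x). \tag{11}$$

The function $u$ is continuous. Since $h>0$, it is also **convex in $t$**.

**Lemma 8.** *For every $t_0>0$ there is a constant $C$ with the following property. If $t\ge t_0$, $0<\delta\le1$, $v\in\{\pm v_1,\pm v_2,\pm v_3\}$, and $p$ attains the maximum in $u(t,x)$, then*

$$u(t+\delta^2,x+\delta v)\le u(t,x)+\delta\langle p,v\rangle+C\delta^3 .$$

*Proof.* Let $p'$ attain the maximum in $u(t+\delta^2,x+\delta v)$. Put $w=p'-p$ and $r=\|w\|_\infty$, so that $\langle w,v\rangle\le r$. Let $\eta<1$ be the maximum of $h$ on the segment $[p,p']$. By (8),

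$$h(p')\ge h(p)+\langle\nabla h(p),w\rangle+\frac{r^2}{2\eta}.$$

Optimality of $p$ gives $\langle x-\sqrt t\,\nabla h(p),w\rangle\le0$. Combining these facts,

$$u(t+\delta^2,x+\delta v)-u(t,x)-\delta\langle p,v\rangle\le\delta r-\frac{\sqrt t\,r^2}{2\eta}-\left(\sqrt{t+\delta^2}-\sqrt t\right)h(p').$$

If $r>2\delta/\sqrt t$, the right side is negative. Otherwise $\eta\le h(p')+2\Lambda\delta/\sqrt t$, where $\Lambda$ is a Lipschitz constant of $h$ for $\|\cdot\|_\infty$. We then use

$$\delta r-\frac{\sqrt t\,r^2}{2\eta}\le\frac{\delta^2\eta}{2\sqrt t},\qquad\sqrt{t+\delta^2}-\sqrt t\ge\frac{\delta^2}{2\sqrt t}-\frac{\delta^4}{8t^{3/2}}$$

to bound the right side by $\Lambda\delta^3/t+\delta^4/(8t^{3/2})$. □

The next proof realizes each move as the exit point of a walk on a star. This is a Skorokhod-type embedding into a discrete version of Walsh's process [14]. For $P_+$, the walk is the adversary $\pi$ run with small steps.

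**Lemma 9.** *For every $t\ge0$ and every $P\in\{P_1,P_2,P_3,P_+,P_-\}$, we have $Pu(t+1,\cdot)\le u(t,\cdot)$.*

*Proof.* By continuity we may assume $t>0$. The operator $P$ averages over a set $J$ of displacements, equal to $\{v_i,-v_i\}$, $\{v_1,v_2,v_3\}$ or $\{-v_1,-v_2,-v_3\}$. In each case the elements of $J$ sum to zero.

Let $\delta=1/n$, and define a walk $Z$ starting at $0$. From $0$ it moves to $\delta v$, with $v$ chosen uniformly from $J$. From $d\delta v$ with $0<d<n$, it moves to $(d\pm1)\delta v$ with equal probabilities. It stops at the first step $N$ at which $d=n$.

Every increment has conditional mean zero. The index $d$ performs a reflected walk, independent of the choices of direction. Hence $\mathrm EN=n^2$, and $Z_N$ is uniform on $J$ and independent of $N$.

By Lemma 8, the process $u(t+k\delta^2,x+Z_k)-Ck\delta^3$ is a supermartingale for $k\le N$. By (11) it is dominated by a constant multiple of $1+N$, so optional stopping applies. Together with Jensen's inequality in the time variable, conditional on $Z_N$, this gives

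$$u(t,x)+C\delta\ge\mathrm E\,u(t+N\delta^2,x+Z_N)\ge\mathrm E\,u(t+1,x+Z_N)=[Pu(t+1,\cdot)](x).$$

Let $n\to\infty$. □

We can now state the main results.

**Theorem 2.** *Let $K=3$. The learner of Figure 1 with $U_t=u(t,\cdot)$, defined by (7) and (10), satisfies*

$$R_t\le\frac{2\gamma}3\sqrt t$$

*for every $t\ge1$ and every sequence of gains in $[0,1]^3$.*

*Proof.* Combine Lemma 1, Lemma 9 and (11). □

Each round requires seven evaluations of $u$, and each evaluation maximizes a separable concave function over a triangle. The small-step walk appears only in the analysis.

**Theorem 3.** *Let $K=3$. For every learner there is a sequence of gains in $\{0,1\}^3$ with*

$$\limsup_{t\to\infty}\frac{R_t}{\sqrt t}\ge\frac{2\gamma}3 .$$

*Hence $c\sqrt t$ is attainable with three experts if and only if $c\ge2\gamma/3$.*

*Proof.* As in [11], we stop the walk at a square-root boundary. Such exit times were studied by Breiman [3]; we prove the estimate that we need.

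Fix $0<c<2\gamma/3$. We show that every finite binary history has a longer binary extension ending with $R_t>c\sqrt t$. Repeating this with $c$ increasing to $2\gamma/3$ produces the required sequence.

Choose $3c/2<\beta<\beta'<\gamma$. Extend the history until all experts are tied, and then add zero gain vectors up to a large time $t_0$. The regret $R_{t_0}$ does not depend on $t_0$. From that time play $\pi$, and let

$$\tau=\min\{t\ge t_0:D_t\ge\beta\sqrt t\}.$$

We first prove that $\mathrm E\sqrt\tau<\infty$. Put $\epsilon=m(\beta')/2>0$ and $\Psi(t,d)=\sqrt t\,(m(d/\sqrt t)-\epsilon)$, which is even in $d$. By (5) and Taylor's formula, uniformly over $|d|\le\beta\sqrt t$,

$$\frac{\Psi(t+1,d+1)+\Psi(t+1,d-1)}2-\Psi(t,d)=-\frac\epsilon{2\sqrt t}+O(t^{-3/2}).$$

For large $t_0$, the process $\Psi(t,D_t)$ is thus a supermartingale for $t_0\le t\le\tau$. On that interval $D_t\le\beta\sqrt t+1\le\beta'\sqrt t$, so $\Psi(t,D_t)\ge\epsilon\sqrt t$. It follows that $\epsilon\,\mathrm E\sqrt{\tau\wedge n}\le\Psi(t_0,0)$ for all $n\ge t_0$, and hence $\mathrm E\sqrt\tau<\infty$.

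Suppose that $R_t\le c\sqrt t$ for all $t\ge t_0$ on all binary extensions. Lemma 2 gives

$$R_{t_0}+\tfrac23\beta\,\mathrm E\left[\sqrt\tau\,\mathbb 1_{\{\tau\le n\}}\right]\le\mathrm ER_{\tau\wedge n}\le c\,\mathrm E\sqrt\tau .$$

Letting $n\to\infty$ yields $R_{t_0}\le-(\frac23\beta-c)\sqrt{t_0}$, which is false for large $t_0$. This proves the first statement, and Theorem 2 completes the second. □

## 6 Discussion and Future Work

Dividing $2\gamma/3$ by the fixed-horizon constant $\sqrt{8/(9\pi)}$ of [1] gives $\gamma\sqrt{\pi/2}\approx1.638$. The price of not knowing the horizon is therefore exactly the same for two and for three experts. Theorem 1 explains this: up to an additive constant, the third expert multiplies every attainable bound by the same factor.

For $K\ge4$ the adversary can oppose two teams of at least two experts each, and our upper bounds do not cover these moves. The proofs of Lemma 2 and of the lower bound in Theorem 3 still give the lower bound $(1-1/K)\gamma$ on the anytime constant. This cannot be tight for large $K$, where the constant grows like $\sqrt{\ln K}$. The next open case is $K=4$. There too, two rank strategies are asymptotically optimal for a fixed horizon, and it would be interesting to know whether either remains optimal when the adversary may stop.
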